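\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\Act}{\mathit{Act}}
\newcommand{\lts}{\mathcal{L}}
\newcommand{\pow}{\mathcal{P}}
\newcommand{\weak}[1]{\overset{#1}{\Longrightarrow}}
\newcommand{\tr}{\mathsf{tr}}
\newcommand{\sfr}{\mathsf{sfr}}
\newcommand{\fdr}{\mathsf{fdr}}
\newcommand{\refusals}{\mathsf{refusals}}
\newcommand{\weaktraces}{\mathsf{weaktraces}}
\newcommand{\failures}{\mathsf{failures}}
\newcommand{\divergences}{\mathsf{divergences}}
\newcommand{\local}{\mathsf{local}}
\newcommand{\obs}{\mathsf{obs}}
\newcommand{\working}{\mathit{working}}
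\newcommand{\antichain}{\mathit{antichain}}

\title{A Short Proof that Antichain Algorithms Decide\\
Refinement of Finite Transition Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Refinement checking establishes that an implementation shows only behaviour
that its specification allows. Laveaux, Groote and Willemse proved that three
antichain algorithms decide trace, stable failures and failures-divergences
refinement of finite labelled transition systems. We give a short,
self-contained proof of their theorem that treats the three algorithms at
once. It consists of three elementary lemmas and one induction for each of the
two verdicts, and it needs no normal form, product construction or distance
invariant. The proof applies to every search order and uses finiteness only
for termination.
\end{abstract}

\section{Introduction}

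When a system is developed in steps, each step can be justified by showing
that the new design refines the previous one. The theory of CSP offers three
standard relations for this purpose: trace refinement, stable failures
refinement and failures-divergences refinement~\cite{Ros10}. They are
classically decided by exploring pairs that consist of a set of specification
states and an implementation state~\cite{Ros94}. The antichain
technique~\cite{WDHR06} skips a pair when one with the same implementation
state and a smaller set has been seen. Wang \emph{et al.}~\cite{WSS12} applied
it to refinement checking. Laveaux, Groote and Willemse~\cite{LGW21} found
that the resulting failures-divergences algorithm is incorrect, and they
replaced all three algorithms. Their main result~\cite[Theorem~5.2]{LGW21} is
that the replacements are correct.

The proof in~\cite{LGW21} has two stages, comprising some thirty auxiliary
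statements. The first reduces non-refinement to the reachability of a witness
in the product of a normalised specification and the implementation. This
takes two normal forms, three kinds of witness and a separate argument for
each relation. The second stage shows that pruning cannot hide all witnesses.
It combines monotonicity properties of the product with a loop invariant on
distances to witnesses, in the style of~\cite{ACH10}, and it is spelled out
for failures-divergences refinement only.

Other techniques are known for related algorithms. For finite automata, Bonchi
and Pous~\cite{BP13} explain antichain algorithms as the construction of a
simulation up to upward closure, and Ganty, Ranzato and Valero~\cite{GRV21}
derive them by abstract interpretation. Closest to our setting, Bonchi,
Caltais, Pous and Silva~\cite{BCPS13} carry up-to algorithms over to must
testing. Like Cleaveland and Hennessy~\cite{CH93}, they pass through a
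determinised system with decorated states, and they represent divergence by a
top element. Up-to reasoning can replace the distance invariant
of~\cite{LGW21}. One must then still show that the determinised system
captures the refinement relation, and that its transitions and decorations are
compatible with the pruning.

We prove the theorem without such an intermediate system. Every state receives
a set of words that can be observed on the spot, and in failures-divergences
semantics a diverging state receives \emph{all} words. In each of the three
semantics, the observations of a state are then a plain union over its finite
paths, and refinement is a single inclusion. This removes most of both stages.
There is no need to track whether a prefix of a trace diverges, so a single
equation takes the place of the theory of normal forms. Moreover, the only
monotonicity needed for pruning is that a union over fewer states is smaller.

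The ingredients are familiar. Giving a diverging state all words is the chaos
of CSP, and corresponds to the top element of~\cite{BCPS13}. Refusals are
encoded as trailing letters in, for instance,~\cite{MR19}. The equation just
mentioned is an expansion into derivatives~\cite{Brz64}, and our induction for
the verdict \emph{true} is a direct form of the soundness argument for
simulations up to upward closure~\cite{BP13}. What we contribute is their
arrangement into one short proof for the algorithms of~\cite{LGW21}. No result
from these papers is assumed.

\paragraph{Outline}
Section~\ref{sec:prelim} recalls the refinement relations.
Section~\ref{sec:checking} expresses them in terms of observations.
Section~\ref{sec:algorithms} presents the algorithms and proves them correct.

\section{Preliminaries}\label{sec:prelim}

The notions in this section are those of~\cite{LGW21}.

\subsection{Labelled Transition Systems}

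We fix a finite set $\Act$ of visible actions and an internal action
$\tau \notin \Act$, and we put $\Act_\tau = \Act \cup \{\tau\}$.
\emph{Inside a word, $\tau$ is always read as the empty word $\epsilon$.}

\begin{defi}
A \emph{labelled transition system} (LTS) $\lts = (S,\iota,\rightarrow)$
consists of a set of states $S$, an initial state $\iota \in S$ and a set of
transitions ${\rightarrow} \subseteq S \times \Act_\tau \times S$. It is
\emph{finite} if $S$ is.
\end{defi}

For $\rho \in \Act^*$ we write $s \weak{\rho} t$ if there is a finite,
possibly empty, path from $s$ to $t$ whose labels spell $\rho$. For a set of
states $U$, let
\[
  U/\rho = \{ t \mid \exists u \in U : u \weak{\rho} t \}.
\]
Paths can be joined and split, so $(U/\rho)/\sigma = U/(\rho\sigma)$. We call
$U$ \emph{closed} if $U/\epsilon = U$. Every set $U/\rho$ is closed, and by
our convention a closed set satisfies $U/\tau = U$.

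A state is \emph{stable} if it has no outgoing $\tau$-transition, and it
\emph{diverges} if an infinite path of $\tau$-transitions starts in it. A set
of states diverges if one of its members does. For stable $s$, the set
$\refusals(s)$ consists of all $X \subseteq \Act$ such that no transition from
$s$ has its label in $X$. For unstable $s$ we put $\refusals(s) = \emptyset$.
Set-valued functions on states are extended to sets of states by union; for
example, $\refusals(U) = \bigcup_{u \in U} \refusals(u)$.

\subsection{Refinement}

With a state $s$ we associate the following sets, where $\rho$ and $\sigma$
range over $\Act^*$:
\begin{align*}
  \weaktraces(s) &= \{ \rho \mid \exists t : s \weak{\rho} t \},\\
  \failures(s) &= \{ (\rho,X) \mid \exists t : s \weak{\rho} t
      \text{ and } X \in \refusals(t) \},\\
  \divergences(s) &= \{ \rho\sigma \mid \exists t : s \weak{\rho} t
      \text{ and $t$ diverges} \},\\
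  \failures_\bot(s) &= \failures(s) \cup (\divergences(s) \times \pow(\Act)).
\end{align*}
From now on, the specification $\lts_1 = (S_1,\iota_1,\rightarrow_1)$ and the
implementation $\lts_2 = (S_2,\iota_2,\rightarrow_2)$ are arbitrary LTSs, and
$U_0 = \{\iota_1\}/\epsilon$.

\begin{defi}[Refinement]
\emph{Trace}, \emph{stable failures} and \emph{failures-divergences
refinement} are given, in this order, by:
\begin{itemize}
\item $\lts_1 \sqsubseteq_\tr \lts_2$ iff
  $\weaktraces(\iota_2) \subseteq \weaktraces(\iota_1)$;
\item $\lts_1 \sqsubseteq_\sfr \lts_2$ iff
  $\weaktraces(\iota_2) \subseteq \weaktraces(\iota_1)$ and
  $\failures(\iota_2) \subseteq \failures(\iota_1)$;
\item $\lts_1 \sqsubseteq_\fdr \lts_2$ iff
  $\divergences(\iota_2) \subseteq \divergences(\iota_1)$ and
  $\failures_\bot(\iota_2) \subseteq \failures_\bot(\iota_1)$.
\end{itemize}
\end{defi}

\section{Refinement Checking with Observations}\label{sec:checking}

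Fix a semantics $m \in \{\tr,\sfr,\fdr\}$. A state or a set of states is
\emph{chaotic} if $m = \fdr$ and it diverges. We regard each
$X \subseteq \Act$ as a fresh letter and write a failure $(\rho,X)$ as the
word $\rho X$. Weak traces, divergences and failures then all belong to the
disjoint union
\[
  \Omega = \Act^* \;\cup\; \Act^* \cdot \pow(\Act).
\]

\begin{defi}[Observations]
The \emph{local observations} and the \emph{observations} of a state $s$ are
\[
  \local(s) =
  \begin{cases}
    \{\epsilon\} & \text{if } m = \tr,\\
    \{\epsilon\} \cup \refusals(s) & \text{if } m = \sfr,\\
    \refusals(s) & \text{if $m = \fdr$ and $s$ does not diverge},\\
    \Omega & \text{if $m = \fdr$ and $s$ diverges},
  \end{cases}
\]
and $\obs(s) = \bigcup \{ \rho \cdot \local(t) \mid s \weak{\rho} t \}$.
\end{defi}

For a set of states $U$ this reads
\begin{equation}\label{eq:obs}
  \obs(U) \;=\; \bigcup_{u \in U} \obs(u)
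  \;=\; \bigcup_{\rho \in \Act^*} \rho \cdot \local(U/\rho).
\end{equation}
In particular, $\obs(\emptyset) = \emptyset$, $\obs$ is monotone, and
$\obs(U) = \Omega$ for chaotic $U$.

\begin{lem}\label{lem:inclusion}
$\lts_1 \sqsubseteq_m \lts_2$ holds iff $\obs(\iota_2) \subseteq \obs(U_0)$.
Moreover, $\obs(s) \neq \emptyset$ for every state~$s$.
\end{lem}

\begin{proof}
By definition, $\obs(s)$ is $\weaktraces(s)$ for $m = \tr$, and
$\weaktraces(s) \cup \failures(s)$ for $m = \sfr$. For $m = \fdr$ it is
$\divergences(s) \cup \failures_\bot(s)$: the non-diverging states $t$, which
include the stable ones, contribute $\failures(s)$, and the diverging ones
contribute all $\rho$ and $\rho X$ with $\rho \in \divergences(s)$ and
$X \subseteq \Act$. The first claim follows, because the two halves of
$\Omega$ are disjoint and $\obs(U_0) = \obs(\iota_1)$ by~\eqref{eq:obs}.

For the second claim, follow $\tau$-transitions from $s$ for as long as
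possible. Either $s$ diverges or we reach a stable state. In every semantics,
both kinds of state have a local observation, since a stable state refuses the
empty set of actions.
\end{proof}

The next lemma relates observations to the successors and tests that the
algorithms compute.

\begin{lem}\label{lem:step}
Let $U \subseteq S_1$ be non-empty, closed and not chaotic.
\begin{enumerate}
\item[(a)] For $a \in \Act_\tau$ and $w \in \Omega$, we have
  $aw \in \obs(U)$ iff $w \in \obs(U/a)$.
\item[(b)] For $s \in S_2$, we have $\local(s) \not\subseteq \obs(U)$ iff
  $s$ is chaotic, or both $m \neq \tr$ and
  $\refusals(s) \not\subseteq \refusals(U)$.
\end{enumerate}
\end{lem}

\begin{proof}
In~\eqref{eq:obs}, set apart $\rho = \epsilon$ and group the other words by
their first letter. As $U$ is closed, this yields
\begin{equation}\label{eq:unfold}
  \obs(U) \;=\; \local(U) \;\cup \bigcup_{a \in \Act} a \cdot \obs(U/a).
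\end{equation}
Since $U$ is not chaotic, no word of $\local(U)$ begins with an action. This
gives~(a) for $a \in \Act$. For $a = \tau$ the two sides of~(a) are identical.

By~\eqref{eq:unfold}, a word in $\{\epsilon\} \cup \pow(\Act)$ lies in
$\obs(U)$ iff it lies in $\local(U)$. If $s$ is chaotic, then $\epsilon$ lies
in $\local(s) = \Omega$ but not in $\local(U) = \refusals(U)$, so both sides
of~(b) hold. Otherwise $\local(s) \subseteq \{\epsilon\} \cup \pow(\Act)$, so
the left side of~(b) says that $\local(s) \not\subseteq \local(U)$. As $U$ is
non-empty, $\epsilon$ lies in both of these sets or in neither. They have no
other elements if $m = \tr$. If $m \neq \tr$, their other elements form
$\refusals(s)$ and $\refusals(U)$, respectively.
\end{proof}

\begin{exa}
Part~(a) fails for chaotic sets. Let $m = \fdr$ and $a \in \Act$, and let
$U = \{u\}$, where the only transition of $u$ is a $\tau$-loop. Then
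$\obs(U) = \Omega$ contains every word $aw$, although $U/a = \emptyset$. An
algorithm must therefore not draw conclusions from the successors of a chaotic
set. Doing so is the mistake in~\cite{WSS12} that was exposed
in~\cite{LGW21}.\qed
\end{exa}

\section{Correctness of the Antichain Algorithms}\label{sec:algorithms}

Pairs in $\pow(S_1) \times S_2$ are ordered by $(U,s) \leq (V,t)$ iff
$U \subseteq V$ and $s = t$. For a set of pairs $\mathcal{A}$ and a pair $x$,
the membership test $x \Subset \mathcal{A}$ succeeds iff $y \leq x$ for some
$y \in \mathcal{A}$. Insertion is given by
$\mathcal{A} \Cup x = \{x\} \cup \{ y \in \mathcal{A} \mid x \not\leq y \}$.

Algorithm~\ref{alg:refines} shows the three procedures in one listing.
Substituting $\tr$, $\sfr$ and $\fdr$ for $m$, and using a stack for
$\working$, gives Algorithms~4, 5 and~6 of~\cite{LGW21}, up to notation and a
ghost variable. We allow line~\ref{line:pop} to remove any pair, so
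breadth-first search is covered as well.

\begin{algorithm}[ht]
\caption{Antichain-based check of $\lts_1 \sqsubseteq_m \lts_2$,
after~\cite{LGW21}.}\label{alg:refines}
\begin{algorithmic}[1]
\State push $(U_0,\iota_2)$ into the initially empty $\working$
\State $\antichain := \{(U_0,\iota_2)\}$
\While{$\working \neq \emptyset$}
  \State pop $(U,s)$ from $\working$ \label{line:pop}
  \If{not ($m = \fdr$ and $U$ diverges)} \label{line:chaos}
    \State \textbf{if} $m = \fdr$ and $s$ diverges
      \textbf{then return} false \label{line:div}
    \State \textbf{if} $m \neq \tr$, $s$ is stable and
      $\refusals(s) \not\subseteq \refusals(U)$
      \textbf{then return} false \label{line:ref}
    \For{$s \xrightarrow{a}_2 t$}
      \State \textbf{if} $a = \tau$ \textbf{then} $V := U$
        \textbf{else} $V := U/a$ \label{line:succ}
      \State \textbf{if} $V = \emptyset$
        \textbf{then return} false \label{line:empty}
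      \If{$(V,t) \not\Subset \antichain$} \label{line:member}
        \State $\antichain := \antichain \Cup (V,t)$
        \State push $(V,t)$ into $\working$
      \EndIf
    \EndFor
  \EndIf
\EndWhile
\State \textbf{return} true
\end{algorithmic}
\end{algorithm}

\begin{thm}[Laveaux, Groote and Willemse]\label{thm:main}
Let $m \in \{\tr,\sfr,\fdr\}$ and let $\lts_1$ and $\lts_2$ be LTSs. Every
terminating run of Algorithm~\ref{alg:refines} returns true if
$\lts_1 \sqsubseteq_m \lts_2$, and false otherwise. If both LTSs are finite,
then every run terminates, so the algorithm returns true if and only if
$\lts_1 \sqsubseteq_m \lts_2$.
\end{thm}

Fix a run. In every pushed pair $(U,s)$, the initial one included, $U$ is
non-empty and closed: this holds for $U_0$ and is maintained by
lines~\ref{line:succ} and~\ref{line:empty}. Hence line~\ref{line:succ} sets
$V = U/a$ also for $a = \tau$, and Lemma~\ref{lem:step} applies to every pair
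that passes line~\ref{line:chaos}. Since unstable states have no refusals,
Lemma~\ref{lem:step}(b) says for such a pair that
\begin{equation}\label{eq:test}
  \text{line~\ref{line:div} or~\ref{line:ref} returns false}
  \quad\text{iff}\quad \local(s) \not\subseteq \obs(U).
\end{equation}
We need just one fact about the variable $\antichain$.

\begin{lem}\label{lem:cover}
Whenever line~\ref{line:member} is reached, a pair $x$ satisfies
$x \Subset \antichain$ iff $y \leq x$ for some pair $y$ pushed so far.
\end{lem}

\begin{proof}
The equivalence holds after initialisation. From then on, a pair $z$ is
inserted exactly when it is pushed. The insertion deletes only pairs above
$z$, so its effect on $\{ x \mid x \Subset \antichain \}$ is precisely to add
the pairs $x \geq z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Termination.} By Lemma~\ref{lem:cover}, no pair is pushed twice. For
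finite LTSs the while loop therefore has at most $2^{|S_1|} \cdot |S_2|$
iterations, each of which inspects finitely many transitions.

For the verdicts, call a pair $(U,s)$ \emph{valid} if
$\obs(s) \subseteq \obs(U)$. By Lemma~\ref{lem:inclusion}, the initial pair is
valid iff $\lts_1 \sqsubseteq_m \lts_2$. The following two claims thus
complete the proof.

\medskip\noindent
\emph{If the initial pair is valid, then the run does not return false.}
By induction on the iterations, it suffices to show that processing a valid
pair $(U,s)$ does not return false and pushes only valid pairs. Nothing
happens if $U$ is chaotic, so assume that it is not. We have
$\local(s) \subseteq \obs(s) \subseteq \obs(U)$, so by~\eqref{eq:test}
lines~\ref{line:div} and~\ref{line:ref} do not return. For a transition
$s \xrightarrow{a}_2 t$ we have
$a \cdot \obs(t) \subseteq \obs(s) \subseteq \obs(U)$, and hence
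$\obs(t) \subseteq \obs(U/a)$ by Lemma~\ref{lem:step}(a). So $(U/a,t)$ is
valid. As $\obs(t) \neq \emptyset$ by Lemma~\ref{lem:inclusion}, it also
follows that $U/a \neq \emptyset$, so line~\ref{line:empty} does not return.

\medskip\noindent
\emph{If the run returns true, then every pushed pair is valid.}
In such a run every pushed pair has been popped and processed to the end. We
show by induction on $n$, for all pushed pairs $(U,s)$ simultaneously, that
\[
  \rho \cdot \local(r) \subseteq \obs(U)
  \quad\text{whenever a path of $n$ transitions from $s$ to $r$ spells $\rho$.}
\]
The claim then follows by taking the union over all paths. If $U$ is chaotic,
then $\obs(U) = \Omega$ and the inclusion is trivial, so assume that it is
not. For $n = 0$ the inclusion follows from~\eqref{eq:test}. For $n > 0$ the
path is a transition $s \xrightarrow{a}_2 t$ followed by a path of $n-1$
transitions that spells some $\sigma$, with $\rho = a\sigma$. While $(U,s)$
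was processed, $(U/a,t)$ was either pushed or passed the membership test. In
both cases, using Lemma~\ref{lem:cover} in the second, some pair $(W,t)$ with
$W \subseteq U/a$ was pushed. The induction hypothesis for that pair gives
\[
  \sigma \cdot \local(r) \subseteq \obs(W) \subseteq \obs(U/a),
\]
and so $a\sigma \cdot \local(r) \subseteq \obs(U)$ by
Lemma~\ref{lem:step}(a).
\end{proof}

\begin{rem}
In~\cite{LGW21}, finiteness is a hypothesis of the termination result
(Theorem~5.6) on which the main theorem rests, and it is not repeated in the
statement of the latter. It cannot be dropped. Let $\lts_1$ be a single state
with an $a$-loop and let $\lts_2$ be the infinite chain
$0 \xrightarrow{a} 1 \xrightarrow{a} \cdots$. All three refinements hold, but
the algorithm pushes $(\{\iota_1\},n)$ for every $n$ and never returns.
\end{rem}

\section{Conclusion}

We have reproved that the antichain algorithms of~\cite{LGW21} decide trace,
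stable failures and failures-divergences refinement of finite LTSs. The
differences between the three semantics are confined to the definition of
$\local$ and to Lemmas~\ref{lem:inclusion} and~\ref{lem:step}. The remaining
argument is shared by the three algorithms and does not depend on the search
order. It also shows that any verdict reached on infinite LTSs is correct.

\end{document}
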